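# Adaptive Optimal Tracking with the Optimal Regret Rate for Every Reference Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration on a reference-dependent Q-function can learn to track a trajectory that is previewed on a moving horizon. Köpf, Westermann, Flad and Hohmann proved its convergence for noise-free linear systems. Their rank condition calls for added excitation and for a number of samples quadratic in the horizon. We remove the excitation assumption, admit Gaussian process noise and determine the cost of learning.

Let $\lambda_k$ be the smallest eigenvalue of the Gram matrix of the first $k$ optimal feedforward inputs, and suppose that the optimal closed loop is stable. For every bounded reference, our controller converges almost surely to the optimal one, and its expected regret is at most a constant times
$$\sum_{k=1}^T\frac1{\sqrt k+\lambda_k}.$$
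It needs neither a stabilizing gain nor bounds on the system. Apart from one degenerate case, a local minimax lower bound matches this rate for every reference. The constants do not depend on the horizon or on the shape of the reference. The reference thus places the optimal regret between $\log T$ and $\sqrt T$.

**Keywords:** Adaptive Dynamic Programming, Optimal Tracking, Reinforcement Learning, Excitation, Regret

## 1. Introduction

Vehicles and robots often follow a reference that is known a few steps ahead but is not generated by an exo-system. Köpf et al. [1] treat this problem for unknown linear dynamics by including the next $N$ reference values in the Q-function. Their main theorem states that least-squares value iteration converges to the optimal Q-function and control law. It gives no rate, and it requires noise-free data whose quadratic features have full rank. To obtain such data, they add noise to both the input and the reference.

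Related work falls into two groups. The first designs controllers from sufficiently exciting data. For noise-free regulation, a rank condition on the states and inputs themselves is enough [2, 3], and it can be met in minimal time [4]. For tracking under noise, Kang and You [5] prove convergence up to a term governed by the signal-to-noise ratio. They assume persistent excitation and a stabilizing initial policy.

The second group accounts for the cost of excitation by means of the regret. For the regulator with unknown dynamics, the optimal order is $\sqrt T$ [6, 7, 8]. Logarithmic or polylogarithmic regret is possible with structural knowledge of the system [8, 9, 10, 11] or with a singular input penalty [12]. The converse problem, with known dynamics and unknown targets, is studied in [13].

It is classical that a rich reference helps identification, as Kumar and Praly [14] show for minimum-variance tracking. However, we know of no result that determines the optimal regret of linear-quadratic tracking as a function of the reference.

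Our idea is to measure the information supplied by the optimal feedforward input and to add excitation only while the data fall short. We obtain:

- In the noise-free setting of [1], a geometric convergence rate under a necessary and sufficient data condition that does not involve $N$ (Theorem 1).
- Under process noise, convergence of the Q-function and the control law without any excitation assumption, with reference-dependent error and regret bounds (Theorem 2).
- A matching lower bound on the regret for every reference, with no logarithmic gap (Theorem 3).

Theorem 1 is a short extension of known ideas. Theorems 2 and 3 are the main contribution.

Section 2 defines the problem and Section 3 analyzes the Q-function. Section 4 presents the algorithm and its guarantees. Section 5 evaluates the rate for typical references, and Section 6 concludes.

## 2. Problem Definition

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k=\theta z_k+w_k,\qquad \theta=[A\ \ B],\quad z_k=(x_k,u_k),$$
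with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and fixed $x_0$. The pair $(A,B)$ is controllable, and the $w_k\sim\mathcal N(0,W)$ are independent. Both $\theta$ and $W$ are unknown. We write $|\cdot|$ for the Euclidean and spectral norms.

At time $k$, the controller receives a window $\rho_k=(r^{(k)}_k,\dots,r^{(k)}_{k+N})$, where $N\ge1$ and $|r_i^{(k)}|\le\bar r$. The windows form an arbitrary deterministic sequence. As in [1], the target input minimizes the discounted sum of the costs
$$\ell(x,u,r)=\tfrac12(x-r)^\top Q(x-r)+\tfrac12u^\top Ru,$$
with the reference set to zero beyond the window. The weights $Q\succeq0$, $R\succ0$ and the discount factor $\gamma\in(0,1]$ are known.

For $\rho=(r_0,\dots,r_N)$, let $S\rho=(r_1,\dots,r_N,0)$. Value iteration starts at $\mathcal Q^{(0)}=0$ and sets
$$\mathcal Q^{(i+1)}(x,u,\rho)=\ell(x,u,r_0)+\gamma\min_{u'}\mathcal Q^{(i)}(Ax+Bu,u',S\rho).\tag{1}$$
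The reference-dependent Q-function is $\mathcal Q=\lim_i\mathcal Q^{(i)}$, and the target input $u_k^*$ minimizes $\mathcal Q(x_k,\cdot,\rho_k)$. Including the noise in (1) would only add constants. The regret is
$$\mathcal R_T=\mathbb E\sum_{k=0}^T\big(\mathcal Q(x_k,u_k,\rho_k)-\mathcal Q(x_k,u_k^*,\rho_k)\big).$$

**Problem 1.** From a single trajectory, learn $\mathcal Q$ and the optimal control law so that $\mathcal R_T$ has the smallest possible order for every sequence of windows.

Throughout, $c,C>0$ and $\beta\in(0,1)$ may change from line to line. They may depend on $\theta,Q,R,\gamma,W,x_0,\bar r$. They do not depend on time, on $N$ or on the particular windows.

## 3. Structure of the Q-Function for Reference Tracking

Let $H^{(i)}(\theta)$ be the Hessian of the quadratic form $\mathcal Q^{(i)}$, and let $L^{(i)}(\theta)$ be the gain matrix of its minimizer. The first lemma is the classical tracking recursion (cf. [15] and [1, Theorem 1]).

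**Lemma 1.** *We have $\min_u\mathcal Q^{(i)}=\frac12x^\top P_ix-x^\top\sum_{j=0}^NF_{i,j}r_j+\frac12\rho^\top\Pi_i\rho$, where all coefficients vanish for $i=0$. With*
$$\Lambda_i=R+\gamma B^\top P_iB,\quad K_i=-\gamma\Lambda_i^{-1}B^\top P_iA,\quad A_i=A+BK_i,\quad L_{i,j}=\gamma\Lambda_i^{-1}B^\top F_{i,j-1},$$
*the gain is $L^{(i+1)}=[K_i\ L_{i,1}\cdots L_{i,N}]$, and*
$$P_{i+1}=Q+\gamma A^\top P_iA_i,\quad F_{i+1,0}=Q,\quad F_{i+1,j}=\gamma A_i^\top F_{i,j-1},\quad \Pi_{i+1}=\Xi_i+\gamma S^\top\Pi_iS.$$
*Here $\Xi_i=\operatorname{diag}(Q,0,\dots,0)-[0\ L_{i,1}\cdots L_{i,N}]^\top\Lambda_i[0\ L_{i,1}\cdots L_{i,N}]$. All these matrices converge.*

*Proof.* Insert the quadratic form into (1) and complete the square in $u$. The $P_i$ are finite-horizon cost matrices. They increase, and they are bounded by controllability. Convergence of the other matrices follows by induction on $j$ and from $S^{N+1}=0$. ∎

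We denote limits by dropping the index $i$, and put $A_c=A+BK$. Then
$$u_k^*=Kx_k+v_k,\qquad v_k=\sum_{j=1}^NL_jr^{(k)}_{k+j},\qquad L_j=\gamma\Lambda^{-1}B^\top(\gamma A_c^\top)^{j-1}Q.$$
With $\delta_k=u_k-u_k^*$, the regret equals $\frac12\mathbb E\sum_{k\le T}\delta_k^\top\Lambda\delta_k$. For gain matrices we use the norm $\|L\|=|K|+\sum_j|L_j|$.

**Lemma 2.** *If $\sqrt\gamma A_c$ is Schur stable, there is a closed ball $\mathcal B$ about $\theta$, independent of $N$, on which $L$ is smooth and $\|L\|\le C$. For $\theta',\theta''\in\mathcal B$ and $i\ge N+2$,*
$$|H^{(i)}(\theta')-H(\theta'')|+\|L^{(i)}(\theta')-L(\theta'')\|\le C\big(|\theta'-\theta''|+\beta^{i-N}\big).$$

*Proof.* See Appendix A. ∎

**Definition 1** (Excitation supplied by the reference). Let
$$G_k=\sum_{j<k}v_jv_j^\top,\qquad\lambda_k=\lambda_{\min}(G_k),\qquad\Psi_T=\sum_{k=1}^T\frac1{\sqrt k+\lambda_k}.$$

The sequence $\lambda_k$ is nondecreasing. In the setting of Lemma 2 we have $\lambda_k\le Ck$, so that $c\log(T+1)\le\Psi_T\le2\sqrt T$.

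**Note 1.** Suppose that $\gamma=1$, $N\ge T$ and the windows are segments of one reference that vanishes after time $T$. Then the Bellman equation telescopes. In this case $\mathcal R_T$ is exactly the expected excess cost, with terminal cost $\frac12x_{T+1}^\top Px_{T+1}$, over the best controller that knows $\theta$ and the whole reference.

## 4. Learning-Based Tracking

### 4.1. Value Iteration from Recorded Transitions

The reference does not enter the dynamics, so a recorded transition can be reused with any window. We therefore run (1) with $\theta$ replaced by
$$\hat\theta_t=\Big(\sum_{k<t}x_{k+1}z_k^\top\Big)Z_t^\dagger,\qquad Z_t=\sum_{k<t}z_kz_k^\top.$$
This is a certainty-equivalence scheme. It replaces the temporal-difference regression of [1].

**Theorem 1** (Noise-free data). *Let $W=0$ and $Q\ne0$. If $Z_t\succ0$, then for $i\ge N+2$,*
$$|H^{(i)}(\hat\theta_t)-H|+\|L^{(i)}(\hat\theta_t)-L\|\le C\beta^{i-N}.$$
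*If $Z_t$ is singular, the data do not determine $H$.*

*Proof.* If $Z_t\succ0$, then $\hat\theta_t=\theta$. The iterates depend on $x$ and the $r_j$ only modulo the unobservable subspace of $(A,Q)$. The quotient system is controllable and observable, so its matrix $\sqrt\gamma A_c$ is Schur stable [15]. Apply Lemma 2 to the quotient.

Otherwise, choose $a\ne0$ orthogonal to all recorded $z_k$, and $g$ with $Qg\ne0$. For small $\epsilon\neq0$, the system $\theta+\epsilon ga^\top$ is controllable and produces the same data. Its $H$ is different, because the $(z,r_1)$ block of $H$ is $-\gamma\theta^\top Q$. ∎

**Note 2.** The rank condition of [1] implies $Z_t\succ0$. Otherwise $(a^\top z)^2$ would be a nonzero combination of their features that vanishes on the data. Under that condition their iterates coincide with ours [1, Lemma 4], so Theorem 1 contains their convergence theorem, the cases $\gamma=0$ and $Q=0$ being trivial. With the online input design of [4], $Z_t\succ0$ holds at $t=n+m$. This means 3 and 7 samples for the two systems in [1], where the regression needs at least 84 and 146.

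### 4.2. Online Learning Algorithm

From now on we make the following assumption.

**Assumption 1.** $W\succ0$, and $A_c$ is Schur stable.

The second condition says that the controller to be learned stabilizes the plant. It is automatic if $\gamma=1$ and $(A,Q)$ is detectable.

In what follows, $t$ ranges over $1,2,4,\dots$, and *epoch $t$* consists of the steps $t\le k<2t$. The vectors $\eta_k\sim\mathcal N(0,I_m)$ are independent of each other and of the process noise.

**Algorithm 1** (Tracking controller). Set $u_0=0$. In each epoch $t$:

1. **Value iteration.** Compute $\hat H_t=H^{(N+t+1)}(\hat\theta_t)$ and $\hat L_t=L^{(N+t+1)}(\hat\theta_t)$. Let $\hat K_t$ be the feedback gain and $\hat v_k$ the feedforward input given by $\hat L_t$.
2. **Excitation test.** Set $\sigma_t=t^{-1/4}(1+|\hat K_t|)$ if $\lambda_{\min}(Z_t)<\sqrt t$, and $\sigma_t=0$ otherwise.
3. **Control.** Apply $u_k=\hat K_tx_k+\hat v_k+\sigma_t\eta_k$ until an alarm occurs. There is an alarm at $k=t$ if $\|\hat L_t\|>t$ or $|x_t|>\sqrt t$, and at $k>t$ if $|x_k|>t$.
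4. **Recovery.** Starting at an alarm, and stopping when the epoch ends, do the following.
   - For $i=1,\dots,m$, let $\alpha=t(1+|x|)$, where $x$ is the current state. Apply $\alpha e_i$, with $e_i$ the $i$-th unit vector, followed by $n$ zero inputs. Divide these $n+1$ transitions by $\alpha$.
   - Fit $\tilde\theta$ to the scaled transitions by least squares. Let $\tilde K$ be the feedback gain in $L^{(N+t+1)}(\tilde\theta)$, replaced by zero if $|\tilde K|>t$. Then apply $u_k=\tilde Kx_k$.

The algorithm uses neither $T$ nor $\lambda_t$. Thresholds and eigenvalue tests of this kind appear in [8], together with a known stabilizing gain. Identification by large impulses is an idea of Chen and Hazan [16].

### 4.3. Convergence Analysis of the Learning Algorithm

We first show that epochs with a poor estimate or an alarm are very rare. We then compare $Z_t$ with a deterministic matrix built from the reference. This comparison depends on the past control errors, which we bound in turn.

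"Large $t$" means $t\ge t_0$ for a constant $t_0$. An event holds *with overwhelming probability* if it fails with probability at most $C_pt^{-p}$ for every $p$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

By Lemma 2 and Assumption 1, there is $\epsilon_0>0$ with the following property. For large $t$ and $|\theta'-\theta|\le\epsilon_0$, the results $H'$ and $L'=[K'\ \cdots]$ of $N+t+1$ iterations with $\theta'$ satisfy
$$|H'-H|+\|L'-L\|\le C(|\theta'-\theta|+\beta^t),\qquad|(A+BK')^j|\le C\beta^j\quad(j\ge0).\tag{2}$$

The next lemma adapts the method of mixtures [17] and a decomposition from [8].

**Lemma 3.** *Let $k$ range over a fixed interval of $M$ integers. For some filtration, let $\mu_k$ be $\mathcal F_k$-measurable, and let $\xi_k$ be $\mathcal F_{k+1}$-measurable, standard normal and independent of $\mathcal F_k$. Put $U=\sum\mu_k\mu_k^\top$ and $\Gamma=\sum\mu_k\xi_k^\top$.*

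*(a) For each deterministic $D\succ0$ there is a random variable $\zeta\ge0$ with $\mathbb P(\zeta>s)\le Ce^{-s}$ such that, simultaneously for all $\kappa\ge1$,*
$$\kappa^{-1}D\preceq U\preceq\kappa D\quad\Longrightarrow\quad|U^{-1/2}\Gamma|^2\le C(1+\log\kappa+\zeta).$$

*(b) Fix $C'$. Outside an event of probability at most $Ce^{-cM}$, the bound $\max|\mu_k|\le M^{C'}$ implies*
$$\sum(a^\top\mu_k+g^\top\xi_k)^2\ge\tfrac M4|g|^2-|a|^2\quad\text{for all }a,g.$$

*Proof.* See Appendix B. ∎

**Lemma 4.** *There is an exponent $C_0$ such that $\big\|\max_{k\le t}|z_k|\big\|_p\le C_pt^{C_0}$ for all $t$ and all $p\ge1$.*

*Proof.* See Appendix C. ∎

Let $\omega_t=\max_{t\le k<2t}(|w_k|+|\eta_k|)$. Call epoch $t$ *regular* if $t$ is large and
$$Z_t\succeq c\sqrt t\,I,\tag{3}$$
$$\sum_{k<t}(a^\top x_k+b^\top v_k)^2\ge ct|a|^2-|b|^2\quad\text{for all }a,b,\tag{4}$$
$$|\hat\theta_t-\theta|\le\epsilon_0,\qquad|x_t|\le\sqrt t,\qquad\omega_t\le t^{1/4},\qquad\sum_{k=t}^{2t-1}(|w_k|^2+|\eta_k|^2)\le Ct.\tag{5}$$

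**Lemma 5.** *For suitable constants, epoch $t$ is regular with overwhelming probability. A regular epoch has no alarm, and*
$$\sum_{k=t}^{2t-1}|x_k|^2\le Ct,\qquad\sum_{k=t}^{2t-1}|\delta_k|^2\le C\big(1+t|\hat\theta_t-\theta|^2+\sqrt t\,\mathbf 1_{\{\sigma_t>0\}}\big).\tag{6}$$

*Proof.* See Appendix D. ∎

The key step shows that the data inherit the excitation of the optimal feedforward input, although this input is unknown to the controller. Define
$$\chi_t=1+\frac1t\sum_{k<t}|x_k|^2+\frac1{\sqrt t}\sum_{k<t}|\delta_k|^2.$$

**Lemma 6.** *There are random variables $\zeta_t\ge0$ with $\mathbb P(\zeta_t>s)\le Ce^{-s}$ such that, in every regular epoch,*
$$\lambda_{\min}(Z_t)\ge c\,\frac{\sqrt t+\lambda_t}{\chi_t^2},\qquad|\hat\theta_t-\theta|^2\le C\,\frac{1+\log\chi_t+\zeta_t}{\lambda_{\min}(Z_t)}.\tag{7}$$

*Proof.* Put
$$y_k=(x_k,u_k-Kx_k)=(x_k,v_k+\delta_k),\qquad Y=\sum_{k<t}y_ky_k^\top,\qquad D=\operatorname{diag}(tI,\ G_t+\sqrt t\,I).$$
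Then $z_k=Jy_k$ for a fixed invertible matrix $J$. Hence $\lambda_{\min}(Y)$ and $\lambda_{\min}(Z_t)$ agree up to constant factors.

Fix $a,b$, and let $E=\sum_{k<t}(a^\top x_k+b^\top(v_k+\delta_k))^2$ be the quadratic form of $Y$. Let $E_0$ be the same sum without $\delta_k$. By (3), $\sqrt t|b|^2\le CE$. Therefore
$$E_0\le2E+2\chi_t\sqrt t|b|^2\le C\chi_tE.$$
By (4), $t|a|^2\le C(E_0+|b|^2)\le C\chi_tE$. Consequently,
$$b^\top G_tb\le2E_0+2\chi_tt|a|^2\le C\chi_t^2E.$$
In the other direction, $E\le3(\chi_tt|a|^2+b^\top G_tb+\chi_t\sqrt t|b|^2)$. We have shown
$$c\chi_t^{-2}D\preceq Y\preceq3\chi_tD.$$
Since $\lambda_t\le Ct$, we have $\lambda_{\min}(D)\ge c(\sqrt t+\lambda_t)$, which gives the first claim.

For the second, write $\hat\theta_t-\theta=(\sum_{k<t}w_ky_k^\top)Y^{-1}J^{-1}$. The matrix $D$ is deterministic, so Lemma 3(a) applies with $\mu_k=y_k$, $\xi_k=W^{-1/2}w_k$ and $\kappa=C\chi_t^2$. ∎

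We now bound $\chi_t$ in terms of its own logarithm. Wang and Janson [7] use such a self-bounding argument for the regulator.

**Lemma 7.** *For every $p\ge1$, $\sup_t\|\chi_t\|_p\le C_p$.*

*Proof.* Let $\Delta$ be the sum of $|x_k|^2+|\delta_k|^2$ over $k=0$ and all irregular epochs. By Lemmas 4 and 5 and Hölder's inequality,
$$\|\Delta\|_p\le C+\sum_tC_pt^{2C_0+1}\,\mathbb P(\text{epoch $t$ is irregular})^{1/(2p)}\le C_p.\tag{8}$$
In regular epochs, use (6), the second inequality of (7), and (3). With $s$ ranging over powers of two, this gives
$$\chi_t\le C(1+\Delta)+\frac C{\sqrt t}\sum_{s<t}\sqrt s\,(1+\log\chi_s+\zeta_s).$$
Now $\sum_{s<t}\sqrt s\le3\sqrt t$, and $\log\chi\le\epsilon\chi+\log(1/\epsilon)$ for every $\epsilon>0$. A sufficiently small $\epsilon$ yields
$$\|\chi_t\|_p\le C_p+\tfrac12\max_{s<t}\|\chi_s\|_p.$$
The claim follows by induction. ∎

We can now state the main convergence result.

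**Theorem 2** (Convergence and regret for every reference). *Under Assumption 1, Algorithm 1 has the following properties for every $N$ and every sequence of windows bounded by $\bar r$.*

*(a) $\hat H_t\to H$ and $\hat L_t\to L$ almost surely, and*
$$\mathbb E\min\big\{1,\ |\hat H_t-H|^2+\|\hat L_t-L\|^2\big\}\le\frac C{\sqrt t+\lambda_t}.$$

*(b) Epoch $t$ uses exploration noise or recovery with probability at most $C\sqrt t/(\sqrt t+\lambda_t)$.*

*(c) For all $T\ge1$, $\ \mathbb E\sum_{k\le T}|x_k|^2\le CT$ and*
$$\mathcal R_T\le C\,\Psi_T.$$

*One constant $C$ serves all systems in a neighborhood of $\theta$.*

*Proof.* Lemmas 6 and 7 and the Cauchy–Schwarz inequality give
$$\mathbb E\big[|\hat\theta_t-\theta|^2\mathbf 1_{\{t\text{ regular}\}}\big]\le\frac C{\sqrt t+\lambda_t}.\tag{9}$$
Both $\beta^{2t}$ and the probability of an irregular epoch are at most $C/t\le C/(\sqrt t+\lambda_t)$. With (2), this proves the bound in (a). That bound is summable over powers of two, so convergence is almost sure.

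If a regular epoch has $\sigma_t>0$, then (7) forces $\chi_t^2\ge c(\sqrt t+\lambda_t)/\sqrt t$. Markov's inequality and Lemma 7 prove (b).

The state bound in (c) is contained in Lemma 7. By (6), (8), (9) and (b),
$$\mathcal R_T\le C+C\sum_{t\le T}\frac t{\sqrt t+\lambda_t}.$$
By monotonicity, each summand is at most $2\sum_{t/2<k\le t}(\sqrt k+\lambda_k)^{-1}$. Since $\Psi_T\ge c$, the regret bound follows.

The constants depend on $\theta$ only through $|\theta|$, Lemma 2, (2) and the smallest singular value of the controllability matrix. These bounds are uniform near $\theta$. ∎

### 4.4. Optimality of the Rate

A controller tailored to $\theta$ has zero regret at $\theta$, so a lower bound must concern a set of systems. The next theorem needs only a shrinking ball. The case $QA=0$ that it excludes is degenerate, since then $K=0$.

**Theorem 3** (Optimal rate for every reference). *Let Assumption 1 hold and $QA\ne0$. There are constants $\kappa_0,c,C>0$ with the following property. For any $N$, any $T\ge1$ and any windows bounded by $\bar r$, evaluate $\Psi_T$ at $\theta$ and put $\mathcal B_T=\{\theta':|\theta'-\theta|\le\kappa_0\Psi_T^{-1/2}\}$. Then*
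$$c\,\Psi_T\le\inf_{\text{controllers}}\ \sup_{\theta'\in\mathcal B_T}\mathcal R_T(\theta')\le\sup_{\theta'\in\mathcal B_T}\mathcal R_T^{\text{Alg. 1}}(\theta')\le C\,\Psi_T.$$
*The infimum includes randomized controllers that know $\mathcal B_T$, $W$, $T$ and all windows in advance.*

*Proof.* See Appendix E. ∎

## 5. Results

### 5.1. Rates for Typical References

Evaluating $\Psi_T$ gives the following orders of the optimal regret in the sense of Theorem 3.

| Excitation supplied by the reference | Optimal regret |
|---|---|
| $\lambda_k\asymp k$ | $\log T$ |
| $\lambda_k\asymp k^a$, $\frac12<a<1$ | $T^{1-a}$ |
| $\lambda_k=O(\sqrt k)$ | $\sqrt T$ |

In the first two cases, Theorem 2(b) and the Borel–Cantelli lemma show that exploration almost surely stops after finitely many epochs.

For examples, fix $N$ and a vector $r$ with $\sum_jL_jr\ne0$. In the scalar case $A=B=Q=R=\gamma=1$ we have $L_j=((3-\sqrt5)/2)^j$, so every $r\ne0$ qualifies.

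- **Setpoint.** For $r_i\equiv r$, the feedforward input is constant. The optimal regret has order $\log T$ if $m=1$, but $\sqrt T$ if $m\ge2$, because $G_k$ has rank one.
- **Fading reference.** For $m=1$ and $r_i=(i+1)^{-a}r$ with $0<a<\frac14$, we get $\lambda_k\asymp k^{1-2a}$ and regret $T^{2a}$. Every exponent in $(0,\frac12)$ thus occurs.
- **Finite maneuver.** For $m=1$, hold the setpoint for $\tau\ge2N$ steps and then return it to zero. Then $\lambda_k\asymp\min\{k,\tau\}$. The regret has order $\log\tau+T/\tau$ for $\tau\le T\le\tau^2$, and order $\sqrt T$ afterwards.

### 5.2. Discussion

Independent zero-mean input noise contributes at least a constant times its total variance to the regret. Keeping the fixed-variance excitation of [1] switched on therefore costs order $T$. The variance schedule $k^{-1/2}$, which is optimal for regulation [6, 7], costs order $\sqrt T$ for every reference. Algorithm 1 has regret $o(\sqrt T)$ whenever $\lambda_k/\sqrt k\to\infty$, although $A$ and $B$ are entirely unknown and $R\succ0$.

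The results have limits. The algorithm estimates the dynamics and uses $Q$ and $R$ explicitly. Theorems 2 and 3 require nondegenerate Gaussian noise and references that do not react to it. Recovery can apply large inputs, and we have not optimized the dependence of the constants on the system.

## 6. Conclusion

The reference-dependent Q-function of [1] can be learned under process noise, without an excitation assumption or a stabilizing initial gain. The length of the preview does not affect the order of the regret except through the feedforward input. That order is $\sum_{k\le T}(\sqrt k+\lambda_k)^{-1}$, and one controller attains it for all bounded references.

## Appendix A. Proof of Lemma 2

We use a standard fact [15]: for a stabilizable and detectable system, the Riccati iteration from zero increases to the unique stabilizing solution.

If $Ax=\mu x$ and $Qx=0$, then $Px=0$, $Kx=0$ and $A_cx=\mu x$. Hence $(\sqrt\gamma A,Q)$ is detectable. Controllability and detectability persist near $\theta$.

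The derivative of the Riccati map at $P$ is $X\mapsto\gamma A_c^\top XA_c$, whose spectral radius is below one. By the implicit function theorem, $P(\theta')$ is smooth near $\theta$, and so is $L(\theta')$. In a suitable norm, the Riccati map is moreover a contraction near $P$, uniformly for $\theta'$ in a small ball $\mathcal B$. By Dini's theorem, $P_i(\theta')\to P(\theta')$ uniformly on $\mathcal B$. Thus, for some $\beta_0\in(0,1)$ and uniformly on $\mathcal B$,
$$|P_i-P|+|K_i-K|+|A_i-A_c|\le C\beta_0^i.$$

After shrinking $\mathcal B$ and increasing $\beta_0$, one induced norm bounds $\gamma A_c^\top$ by $\beta_0$ throughout $\mathcal B$. The errors $A_i-A_c$ are summable. Therefore any product of $j$ consecutive factors $\gamma A_i^\top$ has norm at most $C\beta_0^j$.

Now $F_{i,j}=\gamma^jA_{i-1}^\top\cdots A_{i-j}^\top Q$ for $j<i$, and $F_{i,j}=0$ otherwise, while $F_j=(\gamma A_c^\top)^jQ$. For $j<i$, telescoping gives
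$$|F_{i,j}-F_j|\le C\beta_0^{j-1}\sum_{l=1}^j\beta_0^{i-l}\le C\beta_0^i.$$
For $j\ge i$, the difference is at most $C\beta_0^j$. Similarly, $|F_j(\theta')-F_j(\theta'')|\le Cj\beta_0^j|\theta'-\theta''|$. For $\beta\in(\beta_0,1)$ we obtain
$$\sum_j|F_j|\le C,\qquad\sum_j|F_{i,j}-F_j|\le C\beta^i,\qquad\sum_j|F_j(\theta')-F_j(\theta'')|\le C|\theta'-\theta''|.$$
This proves the assertions for $L$ and for all blocks of $H$ other than the reference block $\operatorname{diag}(Q,0,\dots,0)+\gamma S^\top\Pi S$.

For $i>N$ we have $\Pi_i=\sum_{l=0}^N\gamma^l(S^l)^\top\Xi_{i-1-l}S^l$. Since $|\Xi_i-\Xi|\le C\beta^i$, it follows that $|\Pi_i-\Pi|\le C\beta^{i-N}$. Finally, every block matrix $X$ satisfies
$$\Big|\sum_l\gamma^l(S^l)^\top XS^l\Big|\le\sum_{a,b}|X_{ab}|,$$
because the shifted copies of one block occupy distinct block rows and columns. Taking $X=\Xi(\theta')-\Xi(\theta'')$ shows that $\Pi$ is Lipschitz uniformly in $N$. ∎

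## Appendix B. Proof of Lemma 3

Let $\Gamma_l$ be a column of $\Gamma$. For fixed $a$, the variable $\exp(a^\top\Gamma_l-\frac12a^\top Ua)$ has mean one. Integrating over $a\sim\mathcal N(0,2^iD^{-1})$ shows that
$$M_{l,i}=\det(I+2^iD^{-1}U)^{-1/2}\exp\big(\tfrac12\Gamma_l^\top(U+2^{-i}D)^{-1}\Gamma_l\big)$$
has mean one. Put $\zeta=\log^+\sum_l\sum_{i\ge0}2^{-i-1}M_{l,i}$. Markov's inequality gives the tail bound. Whenever $U\preceq\kappa D$, we have for all $i\ge0$
$$|(U+2^{-i}D)^{-1/2}\Gamma|^2\le C(1+i+\log\kappa+\zeta).\tag{10}$$
For (a), take $i=\lceil\log_2\kappa\rceil$, so that $U+2^{-i}D\preceq2U$.

For (b), completing the square gives
$$\sum(a^\top\mu_k+g^\top\xi_k)^2\ge\sum(g^\top\xi_k)^2-|(U+I)^{-1/2}\Gamma|^2|g|^2-|a|^2.$$
Outside an event of probability $Ce^{-cM}$, we have $\sum\xi_k\xi_k^\top\succeq\frac M2I$. Outside another such event, (10) with $D=I$, $i=0$ and $\kappa=M^{2C'+1}$ gives $|(U+I)^{-1/2}\Gamma|^2\le M/4$. ∎

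## Appendix C. Proof of Lemma 4

In every step of epoch $t$, the definition of the algorithm gives
$$1+|u_k|+|x_{k+1}|\le Ct(1+\omega_t)(1+|x_k|).\tag{11}$$

During recovery, the scaled regressors lie within $C(1+\omega_t)/t$ of the vectors $(0,e_i)$ and $(A^{l-1}Be_i,0)$, where $1\le i\le m$ and $1\le l\le n$. These span $\mathbb R^{n+m}$ by controllability. The scaled noise is at most $\omega_t/t$, and every $\alpha\ge t$. Hence there is $c_0>0$ such that, for large $t$ and $\omega_t\le c_0t$, a completed sequence of impulses yields
$$|\tilde\theta-\theta|\le\epsilon_0,\qquad Z_{2t}\succeq ct^2I.\tag{12}$$

Suppose that $\omega_t\le c_0t$ and an alarm occurs at time $\tau$. Use (11) during the $m(n+1)$ probing steps and (2) afterwards. This gives
$$|x_k|\le t^C\beta^{k-\tau}(1+|x_\tau|)+C\omega_t\qquad(\tau\le k\le2t).\tag{13}$$
States in the epoch that precede an alarm are at most $t$. By (11), $1+|x_\tau|\le Ct^3$ if $\tau>t$, and $1+|x_{2t}|\le Ct^3$ if there is no alarm.

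If instead $\omega_t>c_0t$, we simply iterate (11). In all cases, for large $t$ and $t\le k\le2t$,
$$1+|x_k|\le t^C+(t^C\beta^{k-t}+\Omega_t)(1+|x_t|),\qquad\Omega_t=\big(Ct(1+\omega_t)\big)^t\mathbf 1_{\{\omega_t>c_0t\}}.\tag{14}$$
The variable $\Omega_t$ is independent of $x_t$. Gaussian moment and tail bounds, with the Cauchy–Schwarz inequality, give $\|\Omega_t\|_p\le\exp(C_pt\log t-ct^2/p)\to0$. Beyond a threshold depending on $p$, therefore,
$$\big\|1+|x_{2t}|\big\|_p\le\tfrac12\big\|1+|x_t|\big\|_p+t^C.$$
Below that threshold, (11) bounds the moments. Thus $\|1+|x_t|\|_p\le C_pt^C$, with an exponent independent of $p$. Inequalities (14) and (11) extend this to the maxima of states and inputs over each epoch. Summing over epochs completes the proof. ∎

## Appendix D. Proof of Lemma 5

The two noise conditions in (5) hold with overwhelming probability. By Lemma 4, so does $\max_{k\le2t}|z_k|\le t^{C_0+1}$. We work on these events, and let $\mathcal F_k=\sigma(w_0,\dots,w_{k-2},\eta_0,\dots,\eta_{k-1})$.

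*Condition (4).* Apply Lemma 3(b) for $1\le k<t$, with $\mu_k=(\theta z_{k-1},v_k)$, $\xi_k=W^{-1/2}w_{k-1}$ and $g=W^{1/2}a$. The resulting lower bound is $\frac{t-1}4a^\top Wa-|a|^2-|b|^2$.

*Condition (3), at time $2t$.* If $\sigma_t=0$, then $Z_{2t}\succeq Z_t\succeq\sqrt tI$. If an alarm occurs by time $3t/2$, then (12) applies. In the remaining case, for $t<k\le3t/2$,
$$a^\top x_k+b^\top u_k=(a,b)^\top\mu_k+g^\top\xi_k,$$
where
$$\mu_k=(\theta z_{k-1},\ \hat K_t\theta z_{k-1}+\hat v_k),\qquad\xi_k=(W^{-1/2}w_{k-1},\ \eta_k),\qquad g=(W^{1/2}(a+\hat K_t^\top b),\ \sigma_tb).$$
The vectors $\mu_k$ are defined and $\mathcal F_k$-measurable on the whole probability space. In the present case they are polynomially bounded, since $\|\hat L_t\|\le t$. The choice of $\sigma_t$ ensures $|g|^2\ge ct^{-1/2}(|a|^2+|b|^2)$. Lemma 3(b) holds for all coefficients simultaneously, so it gives $Z_{2t}\succeq(c\sqrt t-1)I$.

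*The estimate.* Apply Lemma 3(a) with $\mu_k=z_k$, $\xi_k=W^{-1/2}w_k$, the filtration shifted by one step, $D=I$ and $\kappa=t^C$. With (3), we get $|\hat\theta_t-\theta|^2\le C(\log t+\zeta)/\sqrt t$. This is at most $\epsilon_0^2$ with overwhelming probability.

*The state, at time $2t$.* If $|x_t|>\sqrt t$, an alarm occurs at once. Then (13) gives $|x_{2t}|\le t^C\beta^t+Ct^{1/4}\le\sqrt{2t}$. If $|x_t|\le\sqrt t$, then (2) and induction on $k$ give
$$|x_k|\le C\beta^{k-t}\sqrt t+Ct^{1/4}\le t\qquad(t\le k\le2t).$$
In this case no alarm occurs, and again $|x_{2t}|\le\sqrt{2t}$.

Regularity thus has overwhelming probability and excludes alarms. In a regular epoch, (2) and Young's convolution inequality give
$$\sum_{k=t}^{2t-1}|x_k|^2\le C|x_t|^2+C\sum_{k=t}^{2t-1}(1+|w_k|^2+|\eta_k|^2)\le Ct.$$
Finally, $\delta_k=(\hat K_t-K)x_k+(\hat v_k-v_k)+\sigma_t\eta_k$. The second bound in (6) follows from (2), (5), $\sigma_t^2\le Ct^{-1/2}$ and $t\beta^{2t}\le C$. ∎

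## Appendix E. Proof of Theorem 3

We use the closed-loop-preserving perturbations of Simchowitz and Foster [6] and a van Trees argument, as in Ziemann and Sandberg [18]. The reference determines both the radius of the prior and the direction tested at each step. Write $\Psi=\Psi_T$.

*Step 1: properties of $\Psi$.* For $1\le k\le T$,
$$\frac k\Psi\le\sqrt k+\lambda_k\le2(\Psi+\lambda_k),\qquad\sum_{k=1}^T\frac1{\Psi+\lambda_k}\ge\frac\Psi8.\tag{15}$$
The first inequality follows from monotonicity. It implies $\sqrt k\le2\Psi$ whenever $\sqrt k>\lambda_k$, which proves the second. For the third, the indices $k\le\Psi^2/16$ contribute at most $\Psi/2$ to $\Psi$. All other indices satisfy $\Psi+\lambda_k\le4(\sqrt k+\lambda_k)$.

*Step 2: the upper bound.* Since $\Psi\ge c$, a small $\kappa_0$ places $\mathcal B_T$ inside the neighborhoods of Lemma 2 and Theorem 2. For $\theta'\in\mathcal B_T$, Lemma 2 gives $|v_j(\theta')-v_j|\le C\kappa_0\Psi^{-1/2}$. For small $\kappa_0$, (15) then yields
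$$\lambda_k(\theta')\ge\tfrac12\lambda_k-C\kappa_0^2\,k/\Psi\ge\tfrac12\lambda_k-\tfrac14(\sqrt k+\lambda_k).$$
Hence $\Psi_T(\theta')\le4\Psi$, and Theorem 2 applies.

*Step 3: a family of systems.* The optimal gain satisfies
$$RK+\gamma B^\top PA_c=0,\qquad P=Q+K^\top RK+\gamma A_c^\top PA_c.\tag{16}$$
If $PA_c=0$, these equations give $K=0$, $P=Q$ and $QA=0$. We can therefore choose unit vectors $g,q$ with $a_0=\gamma g^\top PA_cq>0$. For $\varphi\in\mathbb R^m$, put
$$\theta_\varphi=\theta+g\varphi^\top[-K\ \ I],$$
and let $K_\varphi$ and $v_k(\varphi)$ be the corresponding optimal gain and feedforward input. Under the fixed gain $K$, all these systems have the closed loop $A_c$.

Differentiate (16) at $\varphi=0$ in a unit direction $b$. Using the first equation, the derivative of the second becomes $\dot P=\gamma A_c^\top\dot PA_c$, so $\dot P=0$. The derivative of the first then gives $\Lambda\dot K=-\gamma bg^\top PA_c$. By continuity, for all small $\varphi$ and all unit $b$,
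$$-b^\top\Lambda(\partial_bK_\varphi)q\ge a_0/2.\tag{17}$$

Let $\epsilon=\kappa_0\Psi^{-1/2}/|[-K\ \ I]|$. Draw $\varphi$ from the density $\pi\propto(1-|\varphi|^2/\epsilon^2)_+^4$, whose Fisher information is $C\epsilon^{-2}$. On its support $\theta_\varphi\in\mathcal B_T$, and (17) holds if $\kappa_0$ is small. From now on, expectations include $\varphi$.

Fix a controller, and put $\delta_k=u_k-K_\varphi x_k-v_k(\varphi)$ and $\mathcal E=\sum_{k\le T}\mathbb E|\delta_k|^2$. Its worst-case regret is at least $\frac12\lambda_{\min}(R)\mathcal E$. It suffices to prove $\mathcal E\ge c\Psi$, so we may assume $\mathcal E\le\Psi$.

*Step 4: the available information.* Fix $1\le k\le T$, and let $b$ be a unit eigenvector of $G_k$ for $\lambda_k$. The optimal closed loops of the $\theta_\varphi$ are uniformly exponentially stable, and they are driven by $v_j(\varphi)$, $\delta_j$ and $w_j$. Thus $\sum_{j\le k}\mathbb E|x_j|^2\le C(k+\Psi)$. Write
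$$\nu_j=u_j-Kx_j=v_j+\delta_j+(K_\varphi-K)x_j+(v_j(\varphi)-v_j).$$
Lemma 2 and (15) give
$$\epsilon^{-2}+\sum_{j<k}\mathbb E(b^\top\nu_j)^2\le C\big(\Psi+\lambda_k+\epsilon^2(k+\Psi)\big)\le C(\Psi+\lambda_k).\tag{18}$$

*Step 5: integration by parts.* Hold the observed states and the controller's random seed fixed. The inputs are then fixed as well, and $w_j=x_{j+1}-\theta z_j-g\varphi^\top\nu_j$ is a function of $\varphi$. The logarithmic derivative of the joint density of $(\varphi,x_1,\dots,x_k)$ in direction $b$ is
$$s=\partial_b\log\pi+\sum_{j<k}(b^\top\nu_j)\,g^\top W^{-1}w_j.$$
Let $h=q^\top W^{-1}w_{k-1}$ and $\psi=b^\top\Lambda\delta_k$. Since $\pi$ is continuously differentiable with compact support, integration by parts in $\varphi$ gives
$$\mathbb E[h\,\partial_b\psi]=-\mathbb E\big[\psi\,(\partial_bh+hs)\big].\tag{19}$$
All terms are integrable by the second-moment bounds above and below.

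On the left, $\partial_b\psi=-b^\top\Lambda\big((\partial_bK_\varphi)x_k+\partial_bv_k(\varphi)\big)$ and $x_k=\theta_\varphi z_{k-1}+w_{k-1}$. The noise $w_{k-1}$ is independent of $(\varphi,z_{k-1})$, with $\mathbb Eh=0$ and $\mathbb E[hw_{k-1}]=q$. By (17), the left side is at least $a_0/2$.

On the right, $\partial_bh=-(q^\top W^{-1}g)\,b^\top\nu_{k-1}$. The terms of $s$ are orthogonal in $L^2$. Moreover, $w_{k-1}$ is independent of $\nu_{k-1}$ and of every term of $s$ except the last. Hence (18) implies $\mathbb E(\partial_bh+hs)^2\le C(\Psi+\lambda_k)$.

The Cauchy–Schwarz inequality in (19) now gives
$$\mathbb E|\delta_k|^2\ge\frac c{\Psi+\lambda_k}.$$
Summing over $k$ and using (15) yields $\mathcal E\ge c\Psi$. ∎
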